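# The exact cost of local differential privacy for reciprocity in directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $p_1$ model when each node knows only its out-edges and reports under edge-local differential privacy. No reporter can then see whether an edge is reciprocated. We determine, with the exact constant, the largest Fisher information about the reciprocity parameter that a private protocol can deliver. There is one explicit formula for one-round protocols and another for protocols with any number of rounds. A two-round protocol gives asymptotically normal estimators of the reciprocity parameter and of every node parameter, and each attains the local asymptotic minimax risk over all protocols. For sparse networks we find the minimax rates. Reciprocity can be estimated consistently if and only if the degrees grow faster than $n^{1/3}$, and in one round if and only if they grow faster than $n^{1/2}$.

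## 1 Introduction

Many directed networks are collected by asking people whom they like, trust or contact. A respondent knows her own answers but not who has named her. Local differential privacy (LDP) lets her randomize these answers before they reach the analyst [Qin et al. (2017)]. One of the first questions about such a network is whether choices are returned. This is the role of the reciprocity parameter $\rho$ in the $p_1$ model [Holland and Leinhardt (1981)]. It is a difficult parameter for LDP, because the two halves of each observation belong to different people.

The usual local mechanism flips every edge indicator independently. Karwa et al. (2017) fitted exponential random graph models to flipped networks, and Chang et al. (2024) analyzed the flipped $\beta$-model. Mandal and Nandy (2026) obtained minimax rates for private $\beta$-models. For directed networks, Sun et al. (2025) proved consistency and asymptotic normality of a moment estimator in the flipped $p_0$ model, which is the case $\rho=0$. They found a larger variance than under centralized privacy and asked for methods that handle further network features. Their work leaves open how much of the loss is forced by local privacy, and what can be learned about reciprocity.

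Existing theory does not settle these questions. Without privacy, rate-optimal estimation of $\rho$ is recent [Feng et al. (2026a)]. The efficiency theory of Steinberger (2024) concerns independent users with one record each. Kairouz et al. (2014) proved that flipping is optimal among interactive protocols when each party holds one bit, and showed that this fails with several bits. McGregor et al. (2010) and Auddy et al. (2026) give orders of error for data split between two parties. In our problem there are $n$ parties with $n-1$ bits each, every two of them hold dependent data, and there are $2n-1$ nuisance parameters.

This paper makes three contributions.

(1) We prove finite-sample information inequalities for all dyad-independent models, one for arbitrary protocols and one for one-round protocols. In the $p_1$ model both are sharp to first order, for all bounded parameters and every fixed privacy level.

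(2) We construct a two-round protocol that is efficient for $\rho$ and for each node's parameters at the same time. It still publishes the whole flipped network, using almost the entire privacy budget.

(3) We find the minimax rates for $\rho$ at every network density. A second round changes the exponent, and further rounds do not.

We use several known ideas. Following edge flipping with noisy local sums is due to Imola et al. (2021); see also Chen and Peng (2026). Our pilot estimators adapt the count ratios of Feng et al. (2026a,b), and our use of two pilots follows double cross-fitting [Newey and Robins (2018)]. Conditioning on one party's earlier coordinates and the other's later ones comes from two-party information complexity [Braverman and Rao (2014), Hadar et al. (2019)]. Our main step is to construct, for an arbitrary $n$-party protocol, one contrast per dyad so that all the contrasts are exactly orthogonal.

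Section 2 gives the background and Section 3 the algorithm. Section 4 states the information bounds and the efficiency theorem. Section 5 compares one-round and interactive protocols, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Local differential privacy in directed networks

Let $A=(a_{ij})$ be the adjacency matrix of a simple directed graph on $\{1,\dots,n\}$. Node $i$ holds the row $A_i=(a_{ij})_{j\ne i}$. In a *protocol*, nodes post finitely many public messages. A message may depend on its author's row and private coins, on public coins, and on earlier messages. The *transcript* $T$ consists of the public coins and all messages. A protocol has *one round* if each node posts once, without seeing any other message.

**Definition 1.** A protocol is $\epsilon$-edge LDP if $\mathbb P(T\in S\mid A)\le e^\epsilon\,\mathbb P(T\in S\mid A^*)$ for all measurable $S$ and all $A,A^*$ that differ in one entry.

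Given the past, the density of a message depends on $A$ only through its author's row. Multiplying these densities gives the standard factorization

$$
\mathbb P(T\in dt\mid A)=\prod_{i=1}^n q_i(t,A_i)\,\mu(dt). \tag{1}
$$

Under Definition 1 we may take $q_i>0$, and changing one entry of $A_i$ multiplies $q_i$ by a factor in $[e^{-\epsilon},e^\epsilon]$.

Sun et al. (2025) also define lists in which one endpoint holds both $a_{ij}$ and $a_{ji}$. That endpoint observes reciprocity directly, so our lower bounds do not concern that setting. The mechanism used for their estimator flips entries separately and is covered by Definition 1.

### 2.2 Edge flipping

Put $\tau=\tanh(\epsilon/2)$ and $s=(1-\tau^2)/4$. The *flip* $x'$ of a bit $x$ has law $R(x'\mid x)$, equal to $(1+\tau)/2$ if $x'=x$ and $(1-\tau)/2$ otherwise. Its mean is $(1-\tau)/2+\tau x$ and its variance is $s$. Primes always denote independent flips.

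**Lemma 1** (Kairouz et al. (2014)). *Suppose that, given bits $x_1,\dots,x_k$, a random element has density $\prod_l g_l(u,x_l)$ with $e^{-\epsilon}\le g_l(u,1)/g_l(u,0)\le e^\epsilon$. Then it can be generated by applying a Markov kernel to $(x_1',\dots,x_k')$.*

### 2.3 The information lost in one dyad

For a positive $2\times2$ array $m$, define

$$
h(m)=\Big(\sum_{x,y\in\{0,1\}}\frac1{m(x,y)}\Big)^{-1},\qquad
w_m(x,y)=(-1)^{x+y}\frac{h(m)}{m(x,y)} .
$$

For a probability table, $1/h$ is the variance formula of Woolf (1955) for a log odds ratio.

Let $(X,Y)$ have a positive table $\pi$. Write $L^2(\cdot)$ for the space of functions of the listed variables, and set

$$
\begin{aligned}
\mathcal H_1&=L^2(X,X')+L^2(Y,Y')+L^2(X',Y'),\\
\mathcal H_\infty&=L^2(X,X',Y')+L^2(Y,X',Y'),\\
\lambda_r(\pi)&=\min_{f\in\mathcal H_r}\mathbb E(XY-f)^2,\qquad r\in\{1,\infty\}.
\end{aligned}
$$

Since $\mathcal H_1\subset\mathcal H_\infty$, we have $\lambda_\infty\le\lambda_1$. For $u\in\{0,1\}^2$, let $\pi^u(x,y)=\pi(x,y)R(u_1\mid x)R(u_2\mid y)$.

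**Lemma 2.** *(a) The least squares residual of $xy$ on $1,x,y$ with weights $m$ is $w_m$, and the residual sum of squares is $h(m)$. In particular, $h$ is concave.*

*(b) With $h=h(\pi)$ and $v=\mathbb E\operatorname{Var}(X\mid Y)+\mathbb E\operatorname{Var}(Y\mid X)$,*

$$
\lambda_\infty(\pi)=\sum_{u\in\{0,1\}^2}h(\pi^u),\qquad
\lambda_1(\pi)=h-\frac{\tau^4h^2}{\tau^4h+\tau^2sv+s^2}. \tag{2}
$$

### 2.4 The $p_1$ model

For a dyad $e=\{i,j\}$ with $i<j$, write $X_e=a_{ij}$ and $Y_e=a_{ji}$. In the $p_1$ model the dyads are independent, with tables

$$
\pi_e(x,y)\propto\exp\{x(\alpha_i+\beta_j)+y(\alpha_j+\beta_i)+\rho xy\}.
$$

We identify $\theta=(\rho,\alpha,\beta)$ by $\sum_j\beta_j=0$ and write $\eta_i=(\alpha_i,\beta_i)^\top$. The sufficient statistics are the number of mutual dyads $M=\sum_eX_eY_e$ and the bi-degree sequence $d=(d^+,d^-)$. Define

$$
\begin{aligned}
J(\theta)&=\min_{b\in\mathbb R^{2n}}\operatorname{Var}_\theta(M-b^\top d), &
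I_r(\theta)&=J(\theta)-\sum_e\lambda_r(\pi_e),\\
\ell_i&=\sum_{j\ne i}\mathbb E\operatorname{Var}(a_{ji}\mid a_{ij},a'_{ji}), &
K_i(\theta)&=\operatorname{Cov}_\theta\big((d_i^+,d_i^-)^\top\big)-\operatorname{diag}(0,\ell_i).
\end{aligned}
$$

Here $J$ is the efficient information for $\rho$ without privacy.

Let $\Theta_B=\{\theta:\|\theta\|_\infty\le B\}$. Throughout, $\epsilon>0$ and $B>0$ are fixed, constants may depend on them, and $n$ is large.

## 3 A two-round algorithm to release the network

Let $L=\lceil\log n\rceil$. In this section, flips and the quantities built from them use the budget $(1-1/L)\epsilon$.

**Pilot estimators.** Put $\hat a_{ij}=\{a'_{ij}-(1-\tau)/2\}/\tau$ and

$$
N_{ij}^{xy}=\hat a_{ij}^{\,x}(1-\hat a_{ij})^{1-x}\,\hat a_{ji}^{\,y}(1-\hat a_{ji})^{1-y}.
$$

This is a bounded unbiased estimator of $\mathbb P(a_{ij}=x,a_{ji}=y)$. For a set $\mathcal E$ of dyads and nodes $i,j$, possibly equal, define

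$$
U_{ij}=\sum_{k,l}N^{10}_{il}N^{00}_{kl}N^{10}_{kj},\qquad
V_{ij}=\sum_{k,l}N^{00}_{il}N^{10}_{kl}N^{00}_{kj}. \tag{3}
$$

The sums run over distinct $k,l\notin\{i,j\}$ such that $\{i,l\},\{k,l\},\{k,j\}\in\mathcal E$. Summing over ordered pairs with $\{i,j\}\in\mathcal E$, set

$$
P=\sum_{i,j}N^{11}_{ij}V_{ij},\qquad Q=\sum_{i,j}N^{01}_{ij}U_{ij}. \tag{4}
$$

Term by term, $\mathbb EU_{ij}=e^{\alpha_i+\beta_j}\mathbb EV_{ij}$ and $\mathbb EP=e^\rho\,\mathbb EQ$.

Let $\operatorname{lr}(u,v)$ be $\log(u/v)$ truncated to $[-2B-1,2B+1]$ if $u,v>0$, and $0$ otherwise. The pilot estimator based on $\mathcal E$ is

$$
\tilde\rho=\operatorname{lr}(P,Q),\quad
\tilde\alpha_i=\frac1n\sum_j\operatorname{lr}(U_{ij},V_{ij}),\quad
\tilde\beta_j=\frac1n\sum_i\{\operatorname{lr}(U_{ij},V_{ij})-\tilde\alpha_i\}.
$$

It always lies in $\Theta_{4B+2}$.

Fix a partition $\mathcal E_0,\mathcal E_1,\mathcal E_2$ of the dyads such that, for each of $\mathcal E_1$ and $\mathcal E_2$, every node lies in at most $2n/L$ dyads and every sum in (3) has at least $n^2/(2L^3)$ terms. Such a partition exists. Indeed, assign dyads independently to $\mathcal E_1$ and $\mathcal E_2$ with probability $1/L$ each, and apply McDiarmid's inequality and a union bound.

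**Estimating functions.** Let $b_{ij}(\theta)$ minimize

$$
\sum_{\{i,j\}\in\mathcal E_0}\operatorname{Var}_\theta(a_{ij}a_{ji}-b_{ij}a_{ij}-b_{ji}a_{ji}) \tag{5}
$$

over arrays of the form $b_{ij}=b_i^++b_j^-$. For $e=\{i,j\}$ with $i<j$, put $u_e=(X_e',Y_e')$ and

$$
\psi_e^\theta=X_eY_e-w_{\pi_e^{u_e}}(X_e,Y_e)-b_{ij}(\theta)X_e-b_{ji}(\theta)Y_e .
$$

Define

$$
\Psi(\theta)=\sum_{e\in\mathcal E_0}\psi^\theta_e,\qquad
\Phi_i(\theta)=\sum_{j:\{i,j\}\in\mathcal E_0}\big(a_{ij},\ \mathbb E_\theta[a_{ji}\mid a_{ij},a'_{ji}]\big)^\top .
$$

By Lemma 2(a), $\psi_e^\theta$ is affine in $(X_e,Y_e)$ once the flips are known. Hence

$$
\Psi(\theta)=c_0+\sum_{i\ne j}c_{ij}a_{ij},
$$

where the coefficients depend only on $\theta$ and the flipped matrix $A'$. Finally, let

$$
\begin{aligned}
m(\vartheta,\theta)&=\mathbb E_\theta\Psi(\vartheta), & I^0(\theta)&=\operatorname{Var}_\theta\Psi(\theta),\\
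m_i(\vartheta,\theta)&=\mathbb E_\theta\Phi_i(\vartheta), & K_i^0(\theta)&=\operatorname{Cov}_\theta\Phi_i(\theta).
\end{aligned}
$$

**Algorithm 1.**

1. Every node posts its flipped row.
2. The analyst computes pilots $\tilde\theta^1,\tilde\theta^2$ from $\mathcal E_1,\mathcal E_2$, their average $\bar\theta$, and the coefficients of $\Psi(\bar\theta)$.
3. Node $i$ posts $\sum_jc_{ij}a_{ij}$ with Laplace noise of scale $3L\max_j|c_{ij}|/\epsilon$. It also posts the two coordinates of $\Phi_i(\bar\theta)$, each with Laplace noise of scale $3L/\epsilon$.
4. From the resulting noisy values $\hat\Psi$ and $\hat\Phi_i$, the analyst computes

$$
\hat\rho=\bar\rho+\frac{\hat\Psi-\frac12m(\bar\theta,\tilde\theta^1)-\frac12m(\bar\theta,\tilde\theta^2)}{I^0(\bar\theta)},\qquad
\hat\eta_i=\bar\eta_i+K_i^0(\bar\theta)^{-1}\{\hat\Phi_i-m_i(\bar\theta,\bar\theta)\}.
$$

Given $A'$, each of the three numbers in step 3 costs $\epsilon/(3L)$. By composition, Algorithm 1 is $\epsilon$-edge LDP. Centering $\hat\Psi$ at the two pilots separately removes the bias caused by the growing number of node parameters.

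## 4 Theoretical properties

The first result holds for every $n$ and does not require the $p_1$ model.

**Theorem 1.** *Let the dyads be independent with arbitrary positive tables $\pi_e$, and let $T$ be the transcript of an $\epsilon$-edge LDP protocol. For real numbers $c_e$ and functions $f_i$, put $S=\sum_ec_eX_eY_e+\sum_if_i(A_i)$.*

*(a) For any number of rounds, $\mathbb E\operatorname{Var}(S\mid T)\ge\sum_ec_e^2\lambda_\infty(\pi_e)$.*

*(b) For one round, $\mathbb E\operatorname{Var}(S\mid T)\ge\sum_ec_e^2\lambda_1(\pi_e)$.*

*(c) For any number of rounds, $\mathbb E\operatorname{Var}(d_i^-\mid T,A_i)\ge\ell_i$.*

**Remark 1.** The score of any smooth dyad-independent model has the form of $S$, with $c_e$ the derivative of the log odds ratio of dyad $e$. The score of the transcript is $\mathbb E[S\mid T]$, so its Fisher information is $\operatorname{Var}S-\mathbb E\operatorname{Var}(S\mid T)$. Theorem 1 therefore also applies to directed block models and to models with covariates.

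In the $p_1$ model, the efficient information for $\rho$ in a transcript is

$$
\mathcal I(T;\theta)=\min_{b}\operatorname{Var}_\theta\big(\mathbb E_\theta[M-b^\top d\mid T]\big).
$$

Let $\mathcal P_\infty$ be the class of all $\epsilon$-edge LDP protocols, and $\mathcal P_1$ the class of one-round ones.

**Theorem 2.** *Let $r\in\{1,\infty\}$. Uniformly in $\theta^*\in\Theta_B$, we have $I_r(\theta^*)\asymp n^2$, the eigenvalues of $K_i(\theta^*)$ are of order $n$, and*

$$
I_r(\theta^*)-O(n^{5/3})\le\sup_{\mathcal P_r}\mathcal I(T;\theta^*)\le I_r(\theta^*). \tag{6}
$$

*Let $t_n\to0$ with $\sqrt n\,t_n\to\infty$. For every protocol in $\mathcal P_r$, all estimators $\check\rho,\check\eta_i$, and every unit vector $z\in\mathbb R^2$,*

$$
\begin{aligned}
\sup_{\|\theta-\theta^*\|_\infty\le t_n}\mathbb E_\theta(\check\rho-\rho)^2&\ge\frac{1-o(1)}{I_r(\theta^*)},\\
\sup_{\|\theta-\theta^*\|_\infty\le t_n}\mathbb E_\theta\{z^\top(\check\eta_i-\eta_i)\}^2&\ge(1-o(1))\,z^\top K_i(\theta^*)^{-1}z .
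\end{aligned} \tag{7}
$$

The bounds (7) apply even to protocols designed for one parameter with knowledge of $\theta^*$. For $r=\infty$, Algorithm 1 attains all of them at once without that knowledge.

**Theorem 3.** *Uniformly in $\theta\in\Theta_B$, in $i$ and in unit vectors $z$, the estimators of Algorithm 1 satisfy*

$$
\mathbb E_\theta(\hat\rho-\rho)^2=\frac{1+o(1)}{I_\infty(\theta)},\qquad
\mathbb E_\theta\{z^\top(\hat\eta_i-\eta_i)\}^2=(1+o(1))\,z^\top K_i(\theta)^{-1}z .
$$

*Along any sequence of such parameters and nodes,*

$$
I_\infty(\theta)^{1/2}(\hat\rho-\rho)\xrightarrow{d}N(0,1),\qquad
K_i(\theta)^{1/2}(\hat\eta_i-\eta_i)\xrightarrow{d}N(0,\mathrm{Id}_2).
$$

*These limits also hold with $I_\infty(\bar\theta)$ and $K_i(\bar\theta)$ as the normalizers.*

**Remark 2.** Running Algorithm 1 with $B+1$ in place of $B$ covers the neighborhoods in (7). Thus $1/I_\infty$ and $z^\top K_i^{-1}z$ are the exact local asymptotic minimax risks. Theorem 3 also gives confidence intervals and a private test of the $p_0$ model against the $p_1$ model.

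## 5 Comparison to one-round mechanisms

When $\rho=0$, the formulas simplify. Let $\kappa_{ij}$ be the squared correlation between $a_{ij}$ and $a'_{ij}$. Then (2) gives

$$
1-\lambda_1/h=\kappa_{ij}\kappa_{ji},\qquad
1-\lambda_\infty/h=1-(1-\kappa_{ij})(1-\kappa_{ji}).
$$

In one round, the fractions of information *kept* by the two endpoints multiply. With interaction, the fractions *lost* multiply. Also,

$$
K_i=\operatorname{diag}\Big(\sum_j\operatorname{Var}a_{ij},\ \sum_j\kappa_{ji}\operatorname{Var}a_{ji}\Big).
$$

So the loss found by Sun et al. (2025) can be removed entirely for $\alpha_i$, while a loss for $\beta_i$ is unavoidable. At $\theta=0$, every $\kappa_{ij}$ equals $\tau^2$ and $J=\sum_eh(\pi_e)$, which gives Table 1.

**Table 1.** Asymptotic efficiency at $\theta=0$, relative to observing $A$.

| Parameter | Protocols | Efficiency | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=2$ |
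|---|---|---|---|---|---|
| $\rho$ | flipping, or best one-round | $\tau^4$ | 0.004 | 0.046 | 0.336 |
| $\rho$ | best of all | $2\tau^2-\tau^4$ | 0.116 | 0.382 | 0.824 |
| $\alpha_i$ | flipping | $\tau^2$ | 0.060 | 0.214 | 0.580 |
| $\alpha_i$ | best of all | $1$ | 1 | 1 | 1 |
| $\beta_i$ | flipping, or best of all | $\tau^2$ | 0.060 | 0.214 | 0.580 |

In sparse networks, $\kappa_{ij}$ is of the order of the edge density, and the two classes have different rates. For $0<\gamma\le1$, let

$$
\Theta_B(\gamma)=\{\theta:|\rho|\le B,\ |\alpha_i-\log\gamma|\le B,\ |\beta_i|\le B\text{ for all }i\}.
$$

The expected degrees are then of order $n\gamma$.

**Theorem 4.** *Let $\mathcal R_r=\inf_{\mathcal P_r}\inf_{\check\rho}\sup_{\theta\in\Theta_B(\gamma)}\mathbb E_\theta(\check\rho-\rho)^2$. Uniformly in $0<\gamma\le1$,*

$$
\mathcal R_1\asymp\min\Big\{1,\frac1{n^2\gamma^4}\Big\},\qquad
\mathcal R_\infty\asymp\min\Big\{1,\frac1{n^2\gamma^3}\Big\}.
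$$

*Edge flipping attains the first rate, and a two-round protocol attains the second.*

Uniformly consistent estimation is thus possible exactly when $n\gamma\gg n^{1/2}$ in one round, and exactly when $n\gamma\gg n^{1/3}$ in general. For comparison, the nonprivate rate of Feng et al. (2026a) is $1/(n^2\gamma^2)$.

## 6 Discussion

For bounded parameters, edge flipping followed by three numbers per node is optimal for the $p_1$ model among all edge-LDP protocols. Publishing a whole synthetic network therefore costs no first-order efficiency beyond the cost of local privacy itself.

The results have three limits. First, the estimation theorems keep $\epsilon$ fixed and $\rho$ bounded, although Theorem 1 needs neither restriction. Second, in sparse networks we match rates but not constants. Third, the one-round protocol that attains (6) is tuned to $\theta^*$, and we do not claim that a single one-round protocol attains $I_1$ everywhere. Models with transitivity remain open, since our contrasts rely on independence between dyads.

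## Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $g_l(u,x)=\sum_{x'}R(x'\mid x)\tilde g_l(u,x')$. Solving this $2\times2$ system shows that the ratio condition is equivalent to $\tilde g_l\ge0$. Let $k(x')$ be the integral of $\prod_l\tilde g_l(u,x'_l)$ over $u$. The matrix $R^{\otimes k}$ maps this function to the constant $1$. It is invertible and fixes constants, so each of these integrals equals $1$. Thus $\prod_l\tilde g_l$ is the density of the required kernel. ∎

*Proof of Lemma 2.* (a) Both $f=xy$ and $f=w_m$ satisfy $\sum_{x,y}(-1)^{x+y}f(x,y)=1$, so their difference is affine. The array $mw_m$ has zero row and column sums, so $w_m$ is orthogonal to affine functions. Also $\sum mw_m^2=h(m)$. Hence $h$ is a minimum of linear functions of $m$ and is concave.

(b) The formula for $\lambda_\infty$ follows by applying (a) for each value of $(X',Y')$.

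For $\lambda_1$, let $W=w_\pi(X,Y)$ and $\mathcal H_0=L^2(X,X')+L^2(Y,Y')$. Then $XY-W\in\mathcal H_0$ and $W\perp\mathcal H_0$. Put $\xi=X'-\mathbb E[X'\mid X]$, $\zeta=Y'-\mathbb E[Y'\mid Y]$, and

$$
G=\tau^2W+\tau(X-\mathbb E[X\mid Y])\zeta+\tau(Y-\mathbb E[Y\mid X])\xi+\xi\zeta .
$$

Each summand has mean zero given $(X,X')$ and given $(Y,Y')$. Expanding the product shows that $X'Y'-G\in\mathcal H_0$. So $\mathcal H_1$ is the orthogonal sum of $\mathcal H_0$ and the span of $G$.

The four summands of $G$ are orthogonal. Hence $\mathbb EG^2=\tau^4h+\tau^2sv+s^2$ and $\mathbb EWG=\tau^2h$. The residual of $XY$ on $\mathcal H_1$ is therefore

$$
W-\frac{\tau^2h}{\mathbb EG^2}\,G, \tag{8}
$$

and its second moment is given by (2). ∎

### A.2 Proof of Theorem 1

For (a) and (b) we construct bounded variables $W_e$ with three properties.

- **(W1)** $W_e$ is orthogonal to every function of $T$, to every function of a single row, and to $X_fY_f$ for every dyad $f\ne e$.
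- **(W2)** $\mathbb E[W_eX_eY_e]=\mathbb EW_e^2\ge\lambda_r(\pi_e)$.
- **(W3)** $\mathbb E[W_eW_f]=0$ for $e\ne f$.

These suffice. For $W=\sum_ec_eW_e$, they give

$$
\mathbb E\big[(S-\mathbb E[S\mid T])W\big]=\sum_ec_e^2\,\mathbb EW_e^2=\mathbb EW^2 .
$$

By Cauchy–Schwarz, $\mathbb E\operatorname{Var}(S\mid T)\ge\mathbb EW^2\ge\sum_ec_e^2\lambda_r(\pi_e)$.

**Part (a).** Fix $e=\{i,j\}$ with $i<j$. Let $C_e$ consist of $T$ and the entries

$$
\{a_{kl}:k<l,\ l>j\},\qquad\{a_{kj}:k<i\},\qquad\{a_{jk}:i<k<j\}.
$$

Apart from $X_e$ and $Y_e$, the remaining entries form three groups:

$$
\begin{aligned}
H^-&=\{a_{kl}:k,l<j\}\cup\{a_{kj}:i<k<j\},\\
H^0&=\{a_{jk}:k<i\},\\
H^+&=\{a_{lk}:k<l,\ l>j\}.
\end{aligned}
$$

These lie in the rows before $j$, in row $j$, and in the rows after $j$, respectively. Every dyad other than $e$ either lies wholly in $H^-$ or has one entry in $C_e$. By (1), the joint density of $(A,T)$ therefore has the form

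$$
\pi_e(X_e,Y_e)\,g^-(C_e,X_e,H^-)\,g^0(C_e,Y_e,H^0)\,g^+(C_e,H^+). \tag{9}
$$

The variable $X_e$ enters $g^-$ only through $q_i$, and $Y_e$ enters $g^0$ only through $q_j$.

Let $\Pi_e$ be the conditional table of $(X_e,Y_e)$ given $C_e$, and set $W_e=w_{\Pi_e}(X_e,Y_e)$.

*Property (W2).* Lemma 2(a) gives $\mathbb E[W_eX_eY_e]=\mathbb EW_e^2=\mathbb Eh(\Pi_e)$. Summing (9) over the three groups shows that the density of $C_e$ given $(X_e,Y_e)$ satisfies Lemma 1 with $k=2$. So $C_e$ can be generated from $(X_e',Y_e')$. In that representation, $\Pi_e$ is the conditional expectation, given $C_e$, of the posterior table given $(X_e',Y_e')$. Concavity and homogeneity of $h$ yield

$$
\mathbb Eh(\Pi_e)\ge\sum_uh(\pi_e^u)=\lambda_\infty(\pi_e).
$$

*Property (W1).* Let

$$
\mathcal F_e=\sigma(C_e,X_e,H^-,H^+),\qquad\mathcal G_e=\sigma(C_e,Y_e,H^0,H^+).
$$

By (9), the law of $Y_e$ given $\mathcal F_e$ is its law given $(C_e,X_e)$. Likewise, the law of $X_e$ given $\mathcal G_e$ is its law given $(C_e,Y_e)$. Lemma 2(a) then gives

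$$
\mathbb E[W_e\mid\mathcal F_e]=\mathbb E[W_e\mid\mathcal G_e]=0. \tag{10}
$$

The field $\mathcal F_e$ contains $T$ and all entries except $a_{jk}$ with $k\le i$. It thus contains every row other than $A_j$, and every dyad other than $\{k,j\}$ with $k\le i$. The field $\mathcal G_e$ contains $A_j$ and the dyads $\{k,j\}$ with $k<i$. So (10) proves (W1).

*Property (W3).* Label two distinct dyads $e=\{i,j\}$ and $f=\{k,l\}$, with $i<j$ and $k<l$, so that either $l<j$, or $l=j$ and $k>i$. The variable $W_f$ depends only on $T$, on entries above the diagonal, and on $a_{lp}$ with $k\le p<l$. All of these are $\mathcal F_e$-measurable, so (10) proves (W3).

**Part (b).** Condition on the public coins, and let $Z_i$ be the message of node $i$. Fix $j\ne i$ and the entries of $A_i$ other than $a_{ij}$. By Lemma 1 with $k=1$, $Z_i$ can be generated in two stages: flip $a_{ij}$, and then apply a kernel to that flip and the rest of the row.

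Let $a^\circ_{ij}$ be drawn from the conditional law of this flip given $(A_i,Z_i)$. Make these draws independently for all ordered pairs, given $(A,T)$. Put $O_i=(A_i,Z_i,(a^\circ_{ij})_{j\ne i})$. Given $A$, the $O_i$ are independent and the law of $O_i$ depends only on $A_i$. For each single $j$, the pair $(a^\circ_{ij},Z_i)$ has the two-stage law. The variables $a^\circ_{ij}$ within a row may be dependent.

For $e=\{i,j\}$ with $i<j$, let $W_e$ be the residual (8) for the table $\pi_e$, evaluated at

$$
(X,X',Y,Y')=(a_{ij},a^\circ_{ij},a_{ji},a^\circ_{ji}).
$$

Let $A_{-e}$ denote all other dyads. Given $A_{-e}$, this quadruple has the law of a dyad and its flips. This proves (W2), with equality.

Given $A_{-e}$, the law of $T$ depends on the quadruple only through $(a^\circ_{ij},a^\circ_{ji})$. Since the residual is orthogonal to $\mathcal H_1$,

$$
\mathbb E[W_e\mid T,A_{-e}]=\mathbb E[W_e\mid X_e,A_{-e}]=\mathbb E[W_e\mid Y_e,A_{-e}]=0 .
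$$

This proves (W1).

If $f\ne e$, some endpoint of $e$ is not in $f$; by symmetry, suppose it is $j$. Condition on $(O_k)_{k\ne j}$, which determines $W_f$, $a_{ij}$ and $a^\circ_{ij}$. The conditional law of $(a_{ji},a^\circ_{ji})$ is $\pi_e(y\mid a_{ij})R(y'\mid y)$. The residual is orthogonal to $L^2(X,X')$, so $W_e$ has conditional mean zero. This proves (W3).

**Part (c).** Condition on all entries outside column $i$. These include $A_i$, and the extra conditioning can only lower the expected conditional variance. The bits $a_{ji}$, $j\ne i$, are now independent, each with its conditional law given $a_{ij}$. They lie in different rows. By (1) and Lemma 1, $T$ can be generated from their flips. The expected variance of their sum given $T$ is thus at least that given the flips, which is $\ell_i$. ∎

### A.3 Proof of Theorem 2

We use two facts repeatedly.

*Stability.* Suppose the probabilities of $(X,Y,X',Y')$ are multiplied by factors in $[e^{-t},e^t]$. Then any minimum mean squared error over a fixed space of functions is multiplied by such a factor. This applies to variances, to $\lambda_r$ and to the summands of $\ell_i$. Consequently, changing $\epsilon$ or the coordinates of $\theta$ by $O(t)$, with $t$ small, changes $J$ and $I_r$ by $O(n^2t)$ and $K_i$ by $O(nt)$.

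*The van Trees inequality* [Gill and Levit (1995), with a squared-cosine prior]. If a smooth one-parameter model has Fisher information at most $I$ on an interval of half-length $t$, then every estimator has maximum mean squared error at least $1/(I+10/t^2)$ on that interval. Transcript laws are finite mixtures with smooth positive weights, so the inequality applies to them.

**Lemma 3.** *Let $\mathcal E_0$ be as in Section 3, or the set of all dyads. On $\Theta_B$, the minimizer of (5), normalized by $\sum_jb_j^-=0$, satisfies $\max_i|b_i^\pm|\le C$ and*

$$
\sum_{(i,j):\{i,j\}\in\mathcal E_0}\{b_{ij}(\vartheta)-b_{ij}(\theta)\}^2\le Cn^2\|\vartheta-\theta\|_\infty^2 .
$$

*Proof.* The covariance matrix of $(X_eY_e,X_e,Y_e)$ has eigenvalues bounded away from zero. Comparing the minimum of (5) with its value at $b=0$ gives $\sum_{\mathcal E_0}b_{ij}^2\le Cn^2$.

Write $\|b\|^2=\|b^+\|_2^2+\|b^-\|_2^2$. The sum of $b_{ij}^2$ over all $n^2$ ordered pairs is $n\|b\|^2$. The omitted pairs contribute at most $2(1+4n/L)\|b\|^2$. Hence $\|b\|^2\le Cn$, and so $\|b^\pm\|_1\le Cn$.

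In the two normal equations of node $i$, the coefficient of $(b_i^+,b_i^-)$ is a $2\times2$ matrix with eigenvalues of order $n$. All other terms are $O(n+\|b^+\|_1+\|b^-\|_1)=O(n)$. Thus $|b_i^\pm|\le C$.

Finally, (5) is uniformly strongly convex in the array $(b_{ij})$ and is minimized over a fixed subspace. Replacing $\theta$ by $\vartheta$ changes each coordinate of its gradient at $b(\theta)$ by $O(\|\vartheta-\theta\|_\infty)$. The minimizer therefore moves by $O(n\|\vartheta-\theta\|_\infty)$ in Euclidean norm. ∎

**Orders of magnitude.** Lemma 2(a) gives $J\ge\sum_eh(\pi_e)$. By (2),

$$
Cn^2\ge I_\infty\ge I_1\ge\sum_e\{h(\pi_e)-\lambda_1(\pi_e)\}\ge cn^2 .
$$

By the law of total covariance, $K_i$ is the sum over $j$ of the covariance matrices of $(a_{ij},\mathbb E[a_{ji}\mid a_{ij},a'_{ji}])$. The second coordinate varies with $a'_{ji}$ when the first is fixed. So each matrix is positive definite, uniformly by compactness.

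**Proof of (6).** Let $b$ attain $J(\theta^*)$, and put $S=M-b^\top d$. The upper bound is Theorem 1 applied to $S$.

For the lower bound, flip at level $\epsilon-n^{-1/3}$. Let $W_e$ be the residual of $X_eY_e$ on $\mathcal H_r$ at this level, and put $F=S-\sum_eW_e$. Then $F$ is a function of $A'$ plus one sum for each node. The $j$th term of node $i$ is a function of $(a_{ij},a'_{ij})$ if $r=1$, and of $(a_{ij},a'_{ij},a'_{ji})$ if $r=\infty$. The terms are bounded, by Lemma 3 and the explicit residuals in the proof of Lemma 2.

Each node releases its sum by the Laplace mechanism with budget $n^{-1/3}$. For $r=1$ it can do so in the same message as its flips. This gives a statistic $\hat F$ equal to $F$ plus conditionally centered noise of variance $O(n^{5/3})$.

Let $I'$ be $I_r(\theta^*)$ at the reduced budget. Both $S$ and the $W_e$ are uncorrelated with $d$. Hence $\operatorname{Var}F=I'$, and $\operatorname{Cov}(\hat F,M-\tilde b^\top d)=I'$ for every $\tilde b$. Cauchy–Schwarz and stability give

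$$
\mathcal I(T;\theta^*)\ge\frac{I'^2}{I'+O(n^{5/3})}\ge I_r(\theta^*)-O(n^{5/3}).
$$

**Proof of (7).** Use the path $\theta^*+t(1,-b^+,-b^-)$ with $|t|\le ct_n$. By Lemma 3 it stays in the neighborhood. Its score is $S$, centered. By Theorem 1 and stability, the information in $T$ along the path is at most $I_r(\theta^*)+O(n^2t_n)$. The van Trees inequality gives the first bound.

For the second, let $u=K_i^{-1}z/(z^\top K_i^{-1}z)$, evaluated at $\theta^*$. This vector is bounded. Replace $\eta_i^*$ by $\eta_i^*+tu$. Then subtract $tu_2/n$ from every $\beta_j$ and add it to every $\alpha_j$, which restores the normalization without changing the law.

Along this path, $z^\top\eta_i$ is affine in $t$ with slope $1+O(1/n)$. The score is $u_1d_i^++u_2d_i^-$, centered. By Theorem 1(c), the information is at most

$$
u^\top K_iu+O(nt_n)=\frac{1+o(1)}{z^\top K_i^{-1}z}.
$$

Since $t_n^{-2}=o(n)$, the van Trees inequality completes the proof. ∎

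### A.4 Proof of Theorem 3

The notation $\tilde O$ hides powers of $\log n$. For a random quantity, $\tilde O_2$ denotes such a bound on its $L^2$ norm.

We first record a bound for $\operatorname{lr}$. Suppose $u,v>0$ and $|\log(u/v)|\le2B$. Put $D=\operatorname{lr}(u(1+x),v(1+y))-\log(u/v)$. For all real $x,y$,

$$
|D|\le C(|x|+|y|),\qquad|D-(x-y)|\le C(x^2+y^2). \tag{11}
$$

If $|x|,|y|\le1/4$, the truncation is inactive and this is Taylor's theorem. Otherwise it follows from the boundedness of $D$.

**Lemma 4.** *Let $\delta=\tilde\theta-\theta$ for either pilot, with components $\delta_\rho\in\mathbb R$ and $\delta_\eta\in\mathbb R^{2n}$. In each fixed $L^q$, $\|\delta\|_\infty$ has norm $\tilde O(n^{-1/2})$ and $\delta_\rho$ has norm $\tilde O(n^{-1})$. For every nonrandom $g\in\mathbb R^{2n}$,*

$$
\mathbb E(g^\top\delta_\eta)^2=\tilde O(n^{-1})\|g\|_2^2. \tag{12}
$$

*Proof.* The flipped dyads are independent. The means of $U_{ij}$ and $V_{ij}$ are at least $cn^2/L^3$. Changing one flipped dyad changes these sums by $O(n)$ if it meets $\{i,j\}$, and by $O(1)$ otherwise. By McDiarmid's inequality, their relative errors are sub-Gaussian with scale $\tilde O(n^{-1/2})$.

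The means of $P$ and $Q$ are at least $cn^4/L^6$, and one dyad changes them by $O(n^2)$. Their relative errors are thus sub-Gaussian with scale $\tilde O(n^{-1})$. The first two claims follow from (11) and a union bound.

By the second bound in (11), $\delta_\eta$ is a centered linear combination of relative errors, plus a remainder whose coordinates are $\tilde O_2(n^{-1})$. The remainder contributes $\tilde O_2(\|g\|_1/n)$ to $g^\top\delta_\eta$, and $\|g\|_1\le\sqrt{2n}\,\|g\|_2$.

Let $g_k\in\mathbb R^2$ be the part of $g$ belonging to node $k$. Changing the dyad $\{k,l\}$ changes the linear part of $g^\top\delta_\eta$ by

$$
\tilde O\Big(\frac{\|g_k\|_1+\|g_l\|_1}{n}+\frac{\|g\|_1}{n^2}\Big).
$$

The squares of these bounds sum to $\tilde O(\|g\|_2^2/n)$. The Efron–Stein inequality gives (12). ∎

Let $\delta^1,\delta^2$ be the two pilot errors. Put

$$
\bar\delta=\tfrac12(\delta^1+\delta^2),\qquad\Delta=\tfrac12(\delta^1-\delta^2),\qquad\omega=\max_k\|\delta^k\|_\infty .
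$$

The two pilots and the data on $\mathcal E_0$ are mutually independent. We apply Lemma 3 on $\Theta_{4B+2}$. It shows that the functions $\psi_e^\vartheta$ and the coefficients $c_{ij}$ are uniformly bounded, and that

$$
\sum_{e\in\mathcal E_0}\|\psi_e^\vartheta-\psi_e^\theta\|_\infty^2\le Cn^2\|\vartheta-\theta\|_\infty^2. \tag{13}
$$

**The reciprocity parameter.** The derivatives of $m(\vartheta,\cdot)$ are covariances of $\Psi(\vartheta)$ with the sufficient statistics. At $\theta=\vartheta$, the normal equations for (5) and Lemma 2 give

$$
\partial_\rho m=I^0(\vartheta),\qquad\partial_\alpha m=\partial_\beta m=0. \tag{14}
$$

They also show that $I^0$ equals the minimum of (5) minus $\sum_{\mathcal E_0}\lambda_\infty(\pi_e)$, taken at the reduced budget. As in Section A.3, $I^0\asymp n^2$. Only $O(n^2/L)$ dyads are omitted and the minimizer is bounded. Together with stability, this gives

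$$
I^0(\theta)=I_\infty(\theta)+O(n^2/L),\qquad I^0(\bar\theta)=I^0(\theta)+O(n^2\omega). \tag{15}
$$

The total Laplace noise in $\hat\Psi$ is $\tilde O_2(\sqrt n)$. Conditioning on the pilots and using (13), we obtain

$$
\hat\Psi-m(\bar\theta,\theta)=\Psi(\theta)-\mathbb E_\theta\Psi(\theta)+\tilde O_2(\sqrt n). \tag{16}
$$

Next expand $m(\bar\theta,\cdot)$ about $\bar\theta$ at the three points $\theta=\bar\theta-\bar\delta$ and $\tilde\theta^{1},\tilde\theta^2=\bar\theta\pm\Delta$. Each dyad contributes a function of five parameters with bounded third derivatives. If $\bar H$ is the Hessian at $\bar\theta$, then (14) gives

$$
\begin{aligned}
m(\bar\theta,\theta)-\tfrac12\sum_{k=1}^2m(\bar\theta,\tilde\theta^k)
&=-I^0(\bar\theta)\bar\delta_\rho+\tfrac12(\bar\delta^\top\bar H\bar\delta-\Delta^\top\bar H\Delta)+O(n^2\omega^3)\\
&=-I^0(\bar\theta)\bar\delta_\rho+\tfrac12(\delta^1)^\top H\delta^2+O(n^2\omega^3).
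\end{aligned} \tag{17}
$$

Here $H$ is the nonrandom Hessian of $m(\theta,\cdot)$ at $\theta$. Replacing $\bar H$ by $H$ costs $O(n^2\omega^3)$, by (13) and Cauchy–Schwarz.

By Lemma 4, $n^2\omega^3=\tilde O_2(\sqrt n)$. The terms of $(\delta^1)^\top H\delta^2$ that involve $\rho$ are at most $Cn^2\omega\max_k|\delta^k_\rho|$, which is also $\tilde O_2(\sqrt n)$. The remaining block $H_{\eta\eta}$ is symmetric with absolute row sums $O(n)$, so its operator norm is $O(n)$. Independence of the pilots and (12) give

$$
\mathbb E\{(\delta^1_\eta)^\top H_{\eta\eta}\delta^2_\eta\}^2=\tilde O(n^{-1})\,\mathbb E\|H_{\eta\eta}\delta^1_\eta\|_2^2=\tilde O(n).
$$

Substituting (16) and (17) into the definition of $\hat\rho$ cancels $\bar\delta_\rho$. By (15) and the independence of $\omega$ and $\Psi(\theta)$,

$$
\hat\rho-\rho=\frac{\Psi(\theta)-\mathbb E_\theta\Psi(\theta)}{I^0(\theta)}+\tilde O_2(n^{-3/2}).
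$$

The numerator is a sum of independent bounded variables with variance $I^0(\theta)=(1+o(1))I_\infty(\theta)$. This gives the mean squared error, and Lyapunov's theorem gives the normal limit.

**The node parameters.** Under $\vartheta$, the vector $\Phi_i(\vartheta)$ is the conditional expectation of the bi-degree of $i$ in $\mathcal E_0$, given $A_i$ and the flips of column $i$. Hence the derivative of $m_i(\vartheta,\cdot)$ in $\eta_i$ at $\vartheta$ is $K_i^0(\vartheta)$. This matrix has eigenvalues of order $n$ and equals $K_i(\vartheta)+O(n/L)$.

The derivative in $\rho$ is $O(n)$. For $j\ne i$, the derivative in $\eta_j$ is a bounded $2\times2$ matrix $D_{ij}(\vartheta)$, Lipschitz in $\vartheta$. Therefore

$$
m_i(\bar\theta,\theta)-m_i(\bar\theta,\bar\theta)=-K_i^0(\bar\theta)\bar\delta_{\eta_i}-\sum_{j\ne i}D_{ij}(\theta)\bar\delta_{\eta_j}+O(n|\bar\delta_\rho|+n\omega^2).
$$

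By Lemma 4, everything after the first term is $\tilde O_2(1)$. As in (16),

$$
\hat\Phi_i-m_i(\bar\theta,\theta)=\Phi_i(\theta)-\mathbb E_\theta\Phi_i(\theta)+\tilde O_2(1).
$$

Since $K_i^0(\bar\theta)=K_i^0(\theta)+O(n\omega)$, it follows that

$$
\hat\eta_i-\eta_i=K_i^0(\theta)^{-1}\{\Phi_i(\theta)-\mathbb E_\theta\Phi_i(\theta)\}+\tilde O_2(n^{-1}).
$$

The mean squared error and the normal limit follow as before. Stability and $\omega\to0$ in probability justify normalizing at $\bar\theta$. ∎

### A.5 Proof of Theorem 4

On $\Theta_B(\gamma)$ we have $\pi_e(x,y)\asymp\gamma^{x+y}$.

**Lower bounds.** Start from $\rho=0$, $\alpha_i=\log\gamma$, $\beta_i=0$. Add $(-1)^{x+y}t$ to the common table $\pi(x,y)$ of all dyads. The result is a $p_1$ model with $\beta=0$ and a common value $\alpha=\log\{\pi(1,0)/\pi(0,0)\}$. Along this curve,

$$
\frac{d\rho}{dt}=\frac1{h(\pi)},\qquad
\Big|\frac{d\alpha}{d\rho}\Big|=h(\pi)\Big\{\frac1{\pi(1,0)}+\frac1{\pi(0,0)}\Big\}\le1 .
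$$

As $t$ ranges over the values that keep the table positive, $\rho$ takes every real value. The part of the curve with $|\rho|\le B$ lies in $\Theta_B(\gamma)$.

The score for $\rho$ along the curve is $\sum_ew_\pi(X_e,Y_e)$. It has the form of $S$ with $c_e=1$, and its variance is $\binom n2h(\pi)$. By Theorem 1, the information in $T$ is at most $\binom n2\{h(\pi)-\lambda_r(\pi)\}$.

Since $h(\pi)\le\pi(1,1)\le C\gamma^2$, formula (2) gives $h-\lambda_1\le h^2/s^2\le C\gamma^4$.

For each $u$ and each $(x,y)\ne(1,1)$, we have $\pi^u(1,1)/\pi^u(x,y)\le C\gamma$. Hence $h(\pi^u)\ge(1-C\gamma)\pi^u(1,1)$. Summing over $u$ gives $\lambda_\infty\ge(1-C\gamma)\pi(1,1)$, and so $h-\lambda_\infty\le C\gamma^3$.

The van Trees inequality on $[-B,B]$ gives both lower bounds.

**Upper bound for one round.** If $n^2\gamma^3<1$, the estimator $0$ attains both rates. So assume $n^2\gamma^3\ge1$, which implies $n\gamma\ge1$.

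Flip at level $\epsilon/2$ and form (3) and (4) from all dyads. Then $\mathbb EP\asymp\mathbb EQ\asymp n^4\gamma^3$. By (11), the mean squared error of $\operatorname{lr}(P,Q)$ is at most

$$
C\,\frac{\operatorname{Var}P+\operatorname{Var}Q}{n^8\gamma^6}. \tag{18}
$$

Both $P$ and $Q$ are sums of products over the sides of a four-cycle. In cyclic order, the means of the sides have orders $(\gamma^2,1,\gamma,1)$ for $P$ and $(\gamma,\gamma,1,\gamma)$ for $Q$.

Write each factor as its mean plus a centered variable, and expand. Consider the terms in which a given nonempty set of sides, covering $k$ nodes, is centered. Two such terms are uncorrelated unless their centered dyads coincide. Their sum therefore has variance $O(n^{8-k}p^2)$, where $p$ bounds the product of the means of the other sides. The cases are as follows.

| Centered sides | $k$ | Order of $p$ | Variance bound |
|---|---|---|---|
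| only the side $N^{11}$ of $P$ | 2 | $\gamma$ | $Cn^6\gamma^2$ |
| any other single side | 2 | $\gamma^2$ | $Cn^6\gamma^4$ |
| two adjacent sides | 3 | $\gamma$ | $Cn^5\gamma^2$ |
| all other sets | 4 | $1$ | $Cn^4$ |

The last three rows are $O(n^6\gamma^3)$. Including the first row, (18) is $O(1/(n^2\gamma^4))$.

**Upper bound for two rounds.** After the flips, node $i$ releases $\sum_{j\ne i}a_{ij}\hat a_{ji}V_{ij}$ with Laplace noise of scale $(2/\epsilon)\max_{j\ne i}|\hat a_{ji}V_{ij}|$. The protocol is $\epsilon$-edge LDP. Let $P^*$ be the sum of these releases.

Apart from the noise, $P^*$ is $P$ with $N_{ij}^{11}$ replaced by $a_{ij}\hat a_{ji}$. The new factor is bounded, depends on the same dyad and has the same mean. Its second moment is $O(\gamma)$. So the first row of the table improves to $Cn^6\gamma^3$, and the other bounds are unchanged.

It remains to bound the noise. Expand $V_{ij}$ in the same way. Centering only $\{i,l\}$ or only $\{k,j\}$ contributes variance $O(n^3\gamma^2)$, and every other choice contributes $O(n^2)$. The total noise variance is thus at most

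$$
C\sum_i\Big\{\max_{j\ne i}(\mathbb EV_{ij})^2+\sum_{j\ne i}\operatorname{Var}V_{ij}\Big\}=O(n^5\gamma^2+n^4)=O(n^6\gamma^3).
$$

By (18) with $P^*$ in place of $P$, the estimator $\operatorname{lr}(P^*,Q)$ has mean squared error $O(1/(n^2\gamma^3))$. ∎

## References

Auddy, A., Cai, T. T., and Chakraborty, A. (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

Braverman, M. and Rao, A. (2014). Information equals amortized communication. *IEEE Transactions on Information Theory*, 60(10):6058–6069.

Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q., and Yi, F. (2024). Edge differentially private estimation in the β-model via jittering and method of moments. *The Annals of Statistics*, 52(2):708–728.

Chen, X. and Peng, P. (2026). The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

Feng, Q., Jin, J., Tian, Y., and Yan, T. (2026a). Optimal estimators and tests for reciprocal effects. arXiv:2601.01325.

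Feng, Q., Tian, Y., and Yan, T. (2026b). Triple-dyad ratio estimation for the $p_1$ model. arXiv:2601.06481.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. In *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Holland, P. W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. *Journal of the American Statistical Association*, 76(373):33–50.

Imola, J., Murakami, T., and Chaudhuri, K. (2021). Locally differentially private analysis of graph statistics. In *30th USENIX Security Symposium*, pages 983–1000.

Kairouz, P., Oh, S., and Viswanath, P. (2014). Differentially private multi-party computation: optimality of non-interactive randomized response. arXiv:1407.1546.

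Karwa, V., Krivitsky, P. N., and Slavković, A. B. (2017). Sharing social network data: differentially private estimation of exponential family random-graph models. *Journal of the Royal Statistical Society Series C*, 66(3):481–500.

Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. In *51st IEEE Symposium on Foundations of Computer Science*, pages 81–90.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Qin, Z., Yu, T., Yang, Y., Khalil, I., Xiao, X., and Ren, K. (2017). Generating synthetic decentralized social graphs with local differential privacy. In *Proceedings of the 2017 ACM SIGSAC Conference on Computer and Communications Security*, pages 425–438.

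Steinberger, L. (2024). Efficiency in local differential privacy. *The Annals of Statistics*, 52(5):2139–2166.

Sun, X., Yan, T., and Jiang, B. (2025). Inference in the $p_0$ model for directed networks under local differential privacy. arXiv:2512.21700.

Woolf, B. (1955). On estimating the relation between blood group and disease. *Annals of Human Genetics*, 19(4):251–253.
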